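\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}

\title{A weak invisible coating that makes the penalty objective nearly vanish in two-dimensional single-frequency Helmholtz inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty method of van Leeuwen and Herrmann replaces the PDE in an inverse problem by a quadratic penalty with weight $\lambda$. For each fixed medium, its objective differs from the usual data misfit by $\mcl{O}(\lambda^{-1})$. We show how far this approximation is from being uniform in the medium. The setting is the planar Helmholtz equation at one high frequency $\omega$, with media that are homogeneous outside a compact target, and with sources and receivers outside a neighbourhood of that target. For $0<b<\beta<1/3$ we construct a coating of contrast at most $\omega^{b-\beta}$ such that every coated medium has penalty objective at most $\lambda\exp(-2\omega^{b})$ times the squared norm of the true field. One coating serves all trial media, all true media and all such acquisitions. Its effect on the predicted data is of order $\exp(-\omega^b)$, unless the trial medium is itself strongly resonant. For polynomially bounded weights and fields, the unregularized objective therefore has nearly stationary near-minimizers next to every trial medium. At any fixed polynomial accuracy the coating can have $L^1$ norm $\mcl{O}(\omega^{-1}\log^3\omega)$. On the unit square, for contrast at most one and high enough polynomial accuracy, this is optimal up to logarithms. For boundary measurements, averaging over an octave of frequencies restores an $\mcl{O}(\lambda^{-1})$ bound that is uniform over all media with values in $[\frac12,2]$.
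\end{abstract}

\section{Introduction}
A coefficient of a partial differential equation (PDE) can often be observed only through the fields that it produces. If $A(m)u=q$ is the equation and $P$ is the sampling operator, one looks for a medium $m$ whose states reproduce the data $d$:
\begin{equation}\label{eq:constr}
\min_{m,u}\ \tfrac12\|Pu-d\|^2\quad\text{s.t.}\quad A(m)u=q .
\end{equation}
Here $u$, $q$ and $d$ collect $K$ experiments, and squared norms are summed over the experiments. In this paper $A(m)=\Delta+\omega^2m$ is the planar Helmholtz operator, which underlies the ultrasound and seismic examples of \cite{vLH}.

\subsection{Reduced and penalty objectives}
Solving the constraint gives the \emph{reduced} objective
\[
\phi(m)=\tfrac12\|PA(m)^{-1}q-d\|^2 .
\]
Van Leeuwen and Herrmann \cite{vLH13,vLH} proposed to minimize the \emph{penalty} objective
\begin{equation}\label{eq:pen}
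\phi_\lambda(m)=\min_u\ \tfrac12\|Pu-d\|^2+\tfrac\lambda2\|A(m)u-q\|^2
\end{equation}
instead. They prove that the two formulations have the same states up to $\mcl{O}(\lambda^{-1})$ when $m$ is fixed. They deduce that their algorithm stops at an approximate stationary point of the Lagrangian of (\ref{eq:constr}) \cite[Lemma 4.1 and Theorem 4.2]{vLH}. The analysis suggests the scaling
\begin{equation}\label{eq:rule}
\lambda=\widetilde\lambda\,\|PA(m^0)^{-1}\|^2 ,
\end{equation}
where $m^0$ is the initial iterate. Their experiments succeed with moderate values of $\widetilde\lambda$.

\subsection{Motivation}
An optimization method does not keep $m$ fixed. One would like to know that a small value of $\phi_\lambda$ implies a small value of $\phi$ throughout a neighbourhood of $m^0$, perhaps after enlarging $\widetilde\lambda$ by a power of $\omega$. Failing that, one might hope that rich enough data leave $\phi_\lambda$ sensitive to most of the residual.

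The obstacle is resonance. A good resonator turns a tiny source into a wave of order one, and (\ref{eq:pen}) charges only for the source. This observation alone does not go far. One resonance makes one radiation pattern cheap, whereas a full aperture records of order $\omega$ patterns. Moreover, a resonator normally scatters many more patterns than it makes cheap. We ask whether \emph{all} patterns can be made cheap at once, by a perturbation that is weak and that leaves the predicted data unchanged.

\subsection{Contributions and outline}
We show that they can, at every sufficiently high frequency. Suppose that the trial and true media equal $1$ outside a compact set $T$, and that sources and receivers lie outside a neighbourhood $U$ of $T$. Fix $\beta<1/3$, and let $0<\varepsilon\le1$ and $\log\omega\le\Lambda\le\varepsilon\omega^\beta$. Theorem \ref{thm:main} gives a single function $\mu$, supported in $U\setminus T$ and bounded by $\varepsilon$, such that
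\[
\phi_\lambda(m+\mu)\le\tfrac12\lambda\,\e^{-2\Lambda}\|u^*\|_{L^2(U\setminus T)}^2
\]
for every trial medium $m$, every true field $u^*$ and every $\lambda$. If $\|A(m)^{-1}\|\le\e^{\Lambda}$, the data predicted by $m+\mu$ and by $m$ differ by at most $\e^{-\Lambda}\|P\|\|q\|$. Thus the penalty objective nearly vanishes, whatever the medium inside $T$, while the reduced misfit barely moves.

Two further results delimit the construction. Coatings of polynomial accuracy exist with $L^1$ norm $\mcl{O}(\omega^{-1}\log^3\omega)$. Theorem \ref{thm:size} shows that, on the unit square and for $|\mu|\le1$, high enough polynomial accuracy requires $L^1$ norm at least $c/(\omega\log\omega)$. Theorem \ref{thm:band} shows that, for boundary measurements and $\frac12\le m\le2$, the $\mcl{O}(\lambda^{-1})$ estimate is uniform in $m$ after averaging over an octave of frequencies. All results concern the continuous problem without a smoothness penalty on $m$.

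Section \ref{sec:setting} fixes the setting and section \ref{sec:earlier} reviews related work. The coating is built in section \ref{sec:coating}, and its limits are established in section \ref{sec:limits}. Section \ref{sec:cases} treats two acquisitions explicitly. Sections \ref{sec:disc} and \ref{sec:concl} contain open questions and conclusions.

\section{The penalty method for the Helmholtz equation}\label{sec:setting}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. Unmarked norms of functions are $L^2$ norms. The states belong to
\[
\mcl{X}=\{u\in H^1(\Omega):\ \Delta u\in L^2(\Omega),\ \partial_nu=\ii\omega u\text{ on }\partial\Omega\},\qquad \|u\|_{\mcl X}=\|u\|+\|\Delta u\| .
\]
For real bounded $m$, the operator $A(m):\mcl X\to L^2(\Omega)$ is invertible, by the Fredholm alternative and unique continuation. It satisfies $\int vA(m)u=\int uA(m)v$ on $\mcl X$. We write $\|A(m)^{-1}\|$ for the norm on $L^2(\Omega)$. If $\Omega$ is convex and $\omega\ge1$, then \cite[Proposition 8.1.4]{Melenk}
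\begin{equation}\label{eq:melenk}
\|A(1)^{-1}\|\le C/\omega .
\end{equation}

Fix a nonempty compact set $T$ and an open set $U$ with $T\subset U$ and $\overline U\subset\Omega$. Let $\mcl M$ be the set of real, bounded, measurable media that equal $1$ outside $T$. An \emph{exterior acquisition} consists of sources $q_1,\dots,q_K\in L^2(\Omega)$ that vanish in $U$, and a bounded operator $P$ from $\mcl X$ to a Hilbert space such that $Pu$ depends only on $u$ outside $U$. Point receivers and boundary traces are allowed. We abbreviate $\|u\|_*=\|u\|_{L^2(U\setminus T)}$.

Put $B=PA(m)^{-1}$ and $r_i=Bq_i-d_i$. Minimizing (\ref{eq:pen}) over the variable $A(m)u-q$ gives the known identity \cite{vL,Symes,vLY}
\begin{equation}\label{eq:weight}
\phi_\lambda(m)=\tfrac12\sum_{i=1}^K\big\langle r_i,(I+\lambda^{-1}BB^*)^{-1}r_i\big\rangle .
\end{equation}
In particular, $\phi_\lambda$ is smooth on the real space $L^\infty(\Omega)$. Let $u_\lambda$ be the minimizer in (\ref{eq:pen}) and let $v_\lambda=\lambda(A(m)u_\lambda-q)$. As in \cite{vLH}, the gradient of the Lagrangian at $(m,u_\lambda,v_\lambda)$ has components
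\[
\mcl L_m=\omega^2\sum_i\mathrm{Re}\,(\overline{v_{\lambda,i}}\,u_{\lambda,i})=\nabla\phi_\lambda(m),\qquad \mcl L_u=0,\qquad \mcl L_v=A(m)u_\lambda-q .
\]

\section{Relaxation, resonance and invisibility}\label{sec:earlier}
The closest negative result that we know is due to Symes \cite{Symes}. In a one-dimensional transmission problem with constant velocity, he shows that $\phi_\lambda$ has spurious local minimizers, just as $\phi$ does. Their objective values distinguish them from the true medium. The media constructed here have nearly zero objective, and the effect is specific to the relaxation. Van Leeuwen and Yang \cite{vLY} analyse (\ref{eq:weight}) for small and large $\lambda$, assuming uniform well-posedness over the admissible media. Cottom and Olsson \cite{CO} show that, in finite-dimensional Bayesian problems, a residual penalty reweights the posterior by an inverse determinant of the state operator. This also favours nearly singular operators.

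It is classical that trapping can make the Helmholtz resolvent exponentially large. Lafontaine, Spence and Wunsch \cite{LSW} review this and prove a polynomial bound for most frequencies. Nearly invisible potentials that store large fields were designed by Greenleaf, Kurylev, Lassas and Uhlmann \cite{GKLU1,GKLU2}, using transformation optics and high contrast. Cancelling a field inside a region by multipoles is the idea of active exterior cloaking \cite{GMO}. In our construction passive inclusions of low contrast take the place of the active devices, and the penalty pays for driving them.

Several tools are borrowed. The resonator comes from the Gel'fand--Levitan, or double commutation, formula for inserting an eigenvalue \cite{GT}. Such methods have a long history for radial problems at fixed energy \cite{GN,DKN}. The determinant count in Lemma \ref{lem:place} adapts the elliptical potential argument for linear bandits \cite{APS}. Theorem \ref{thm:size} uses the Birman--Schwinger principle. Theorem \ref{thm:band} is an inequality in the spirit of the invariance of the mean dwell time \cite{Pierrat}. To our knowledge, the universal coating and the lower bound on its size are new.

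\section{An invisible coating}\label{sec:coating}
We first build one resonator, then decide where to put its copies, and finally assemble them. We write $H_\ell=H_\ell^{(1)}$ and use three classical estimates \cite[Chapter 8 and \S13.74]{Watson}. For integers $\ell\ge1$, $x\ge\ell$ and $0<p<1$,
\begin{equation}\label{eq:bessel}
J_\ell(\ell)\ge c\ell^{-1/3},\qquad |H_\ell(x)|+|H_\ell'(x)|\le C,\qquad 0<J_\ell\big(\ell\sqrt{1-p^2}\big)\le\e^{-\ell p^3/3}.
\end{equation}
The second follows from the asymptotics at $x=\ell$, the monotonicity of $|H_\ell|$ and the recurrence for $H'_\ell$. The third follows from Kapteyn's inequality.

\subsection{A single resonator}
In this subsection $\omega=1$ and the constants $c,C$ are absolute. Let $\ell$ be a sufficiently large integer, let $0<p\le\frac14$, and assume that $S:=\ell p^3\ge4\log\ell$. Put
\[
a=\ell\sqrt{1-p^2},\qquad \kappa=\ell p=S/p^2,\qquad\gamma=\e^{-4S}.
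\]
In the disc $r<a$ write $r=a\e^{-s}$. Primes denote derivatives with respect to $s\ge0$. Let $Q=\ell^2-r^2\ge\kappa^2$, and let $g$ solve Bessel's equation $g''=Qg$ with $g(0)=0$ and $g'(0)=1$. Define
\begin{equation}\label{eq:res}
G=\gamma\int_0^sg^2,\qquad F=1+G,\qquad\psi=\frac gF,\qquad h=\frac{G'}F=\gamma\psi g,\qquad\mu_0=\frac{2h'}{r^2},
\end{equation}
and set $\mu_0=0$ for $r\ge a$.

\begin{lemma}\label{lem:small}
We have $|\mu_0|\le C_0p^2$ with an absolute constant $C_0$. The functions $h$ and $\psi$ are bounded, and $\|\gamma\psi/r^2\|_{L^2(r<a)}\le C\e^{-2S}$.
\end{lemma}
\begin{proof}
Comparison with $g''=\kappa^2g$ gives $g\ge\kappa^{-1}\sinh\kappa s$ and $g'\ge\kappa g$. The first inequality implies
\begin{equation}\label{eq:growth}
G\ge c\gamma\kappa^{-3}\e^{2\kappa s}\ge\e^{\kappa s}\qquad\text{for }s\ge5p^2,
\end{equation}
because $\kappa s\ge5S$ there and $\e^S\ge\ell^4$. The second implies $G'\ge2\kappa G$, and hence $(r^2G)'\ge\kappa r^2G$. Therefore $r^2G$ increases, and
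\[
\int_0^sr^2G\le\kappa^{-1}r^2G,\qquad\int_0^sr^2G'=r^2G+2\int_0^sr^2G\le2r^2G .
\]
Let $X=G''-4QG$ and $Y=(G')^2-4QG^2$. Both vanish at $s=0$. From $Q'=2r^2$ and $\big((g')^2-Qg^2\big)'=-2r^2g^2$ we obtain
\[
X'=2\gamma-4\int_0^sr^2G'-8r^2G,\qquad Y'=2G'X-8r^2G^2 .
\]
With the increasing function $\Xi=2\gamma s+16r^2G/\kappa$, this gives $|X|\le\Xi$ and $|Y|\le3G\Xi$. Since $h'=(4QG+FX-Y)/F^2$, we find
\[
|\mu_0|\le\frac{8Q}{r^2F}+\frac{16\gamma s}{r^2F}+\frac{128}\kappa .
\]
The last term is at most $128p^2$. For $s\le5p^2$ the first two are at most $Cp^2$, because $Q/r^2=\e^{2s}/(1-p^2)-1$. For $s\ge5p^2$ they are at most $C\e^{(3-\kappa)s}\le C\e^{-S}\le Cp^2$, by (\ref{eq:growth}) and $p^2\ge1/\ell$.

Integrating $|h'|\le Cr^2$ gives $0\le h\le Ca^2$. Hence $\psi^2=h/(\gamma F)$ is bounded, and
\[
\|\gamma\psi/r^2\|^2=2\pi\gamma\int_0^\infty\frac{h}{r^2F}\,ds\le C\gamma\int_0^\infty\frac{\e^{2s}}F\,ds\le C\gamma .\qedhere
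\]
\end{proof}

For a function $w$ on a punctured neighbourhood of the disc $r\le a$, define
\[
\mcl Vw=w-\gamma\psi\int_0^sg\,w\,ds\quad\text{for }r<a,\qquad \mcl Vw=w\quad\text{for }r\ge a,
\]
where the integral is taken at fixed angle $\theta$. The next lemma shows that $\mcl V$ removes a multipole singularity and leaves only a small residual.

\begin{lemma}\label{lem:trans}
Let $w=w_0+\alpha H_\ell(r)\e^{-\ii\ell\theta}$, where $\alpha\in\mathbb C$ and $(\Delta+1)w_0=0$ near the disc $r\le a$. Then $\mcl Vw$ is in $H^2$ near that disc, and
\begin{equation}\label{eq:trans}
(\Delta+1+\mu_0)\mcl Vw=\mathbf 1_{r<a}\,\frac{\gamma\psi}{r^2}\,w|_{r=a}.
\end{equation}
Moreover, $|H_\ell(a)|\le C\ell\e^{S}$.
\end{lemma}
\begin{proof}
In the punctured disc, $\mcl H:=r^2(\Delta+1+\mu_0)=\partial_s^2+\partial_\theta^2+r^2+2h'$. Differentiating (\ref{eq:res}) gives
\begin{equation}\label{eq:psi}
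\psi''=(Q-2h')\psi .
\end{equation}
Put $\mcl I=\int_0^sgw\,ds$. The equation for $w$ and two integrations by parts give
\[
\partial_\theta^2\mcl I=g'w-gw'-w|_{r=a}-\ell^2\mcl I .
\]
Together with (\ref{eq:psi}), this yields $\mcl H(\psi\mcl I)=2(\psi g)'w-\psi\,w|_{r=a}$. Since $\mcl Hw=2h'w$ and $\gamma\psi g=h$, equation (\ref{eq:trans}) holds for $0<r<a$. The difference $\mcl Vw-w$ vanishes to second order at $r=a$, so no layer appears there.

It remains to examine the origin. For bounded $w$ we have $|\gamma\psi\mcl I|\le(h/\kappa)\sup|w|$, because $\int_0^sg\le g/\kappa$. Since $J_\ell(a)\ne0$, the function $H_\ell$ is a linear combination of $J_\ell$ and $g$. Also, $\mcl V(g\e^{-\ii\ell\theta})=\psi\e^{-\ii\ell\theta}$. Thus $\mcl Vw$ is bounded in all cases. By Lemma \ref{lem:small}, its Laplacian in the punctured disc is square integrable. After subtracting the Newtonian potential, which is in $H^2$, we are left with a bounded harmonic function. Its singularity is removable.

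Finally, the interval $a\le r\le\ell$ has length at most $p^2$ in the variable $\log r$, and $0\le\ell^2-r^2\le\kappa^2$ on it. Gronwall's inequality and (\ref{eq:bessel}) give $|H_\ell(a)|\le C\ell\e^{\kappa p^2}=C\ell\e^S$.
\end{proof}

Exact solutions, in contrast, are hardly affected outside the resonator.

\begin{lemma}\label{lem:flux}
Let $u,v\in H^2_{\rm loc}$ satisfy $(\Delta+1+\mu_0)u=0$ and $(\Delta+1)v=0$ in $r<2\ell$. Then
\[
\Big|\oint_{r=a}(u\,\partial_rv-v\,\partial_ru)\Big|\le C\ell\,\e^{-S/3}\,\|u\|_{L^2(a<r<2\ell)}\|v\|_{L^2(a<r<2\ell)} .
\]
\end{lemma}
\begin{proof}
Let $u_k(r)$ and $v_k(r)$ be the angular Fourier coefficients. The integral equals $2\pi\sum_kW_k$, where $W_k=a(u_k\partial_rv_{-k}-v_{-k}\partial_ru_k)|_{r=a}$. Put $b_k=\int_0^\infty\psi u_k\,ds$. Apply Green's formula in $r<a$ to $u$ and each of the functions $\mcl V(v_{-k}\e^{-\ii k\theta})$ and $\psi\e^{-\ii k\theta}$. The latter is in $H^2$ by (\ref{eq:psi}) and the removability argument above. Equations (\ref{eq:trans}) and (\ref{eq:psi}) give
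\[
W_k=\gamma\,v_{-k}(a)\,b_k,\qquad u_k(a)=(k^2-\ell^2)\,b_k .
\]
Consequently
\[
W_k=\frac{\gamma\,u_k(a)v_{-k}(a)}{k^2-\ell^2}\quad(|k|\ne\ell),\qquad
W_k=-\frac{J_\ell(a)}{J_\ell(\ell)}\,v_{-k}(\ell)\,a\,\partial_ru_k(a)\quad(|k|=\ell).
\]
In the annulus, $y=u_k$ and $y=v_{-k}$ solve $\partial_t^2y=(k^2-r^2)y$ with $t=\log r$. The coefficient is bounded by $\nu^2$, where $\nu=|k|+2\ell$. Rescaling a $t$-interval of length $1/\nu$ gives
\[
|y|+\nu^{-1}|\partial_ty|\le C\nu^{1/2}\ell^{-1}\|y\|_{L^2((a,2\ell),\,r\,dr)}\qquad\text{at }r=a\text{ and }r=\ell .
\]
For $|k|\ne\ell$ we have $\nu\le2|k^2-\ell^2|$, so these terms sum to at most $C\gamma\|u\|\|v\|$ by Cauchy--Schwarz. By (\ref{eq:bessel}), the two remaining terms are at most $C\ell^{1/3}\e^{-S/3}\|u\|\|v\|$.
\end{proof}

\subsection{Placing the resonators}
We return to frequency $\omega$ and put $\rho=\ell/\omega$. The resonators must not overlap, so their centres are many wavelengths apart. Nevertheless, their multipoles have to generate every wave with coefficients of polynomial size. We prove the dual statement, which is a sampling inequality.

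Let $\Sigma$ be a bounded open set and let $Z\subset\Sigma$ be nonempty and compact. Let $\mcl S$ be the closed subspace of solutions of $(\Delta+\omega^2)v=0$ in $L^2(\Sigma)$. Define $\mcl C_\pm=\omega^{-\ell}(\partial_1\mp\ii\partial_2)^\ell$. On solutions, $\mcl C_-\mcl C_+=(-1)^\ell$. The Fourier--Bessel expansion and the Bessel recurrences give
\begin{equation}\label{eq:circle}
\mcl C_\pm v(x)=\frac1{2\pi J_\ell(\ell)}\int_0^{2\pi}v\big(x+\rho(\cos\theta,\sin\theta)\big)\,\e^{\mp\ii\ell\theta}\,d\theta .
\end{equation}
We write $\D(x,R)$ for an open disc, and $\Phi=-\frac\ii4H_0(\omega|\cdot|)$ for the fundamental solution of $\Delta+\omega^2$.

\begin{lemma}\label{lem:place}
Let $\eta>0$. There are $C$ and $\omega_0$, depending only on $\Sigma$, $Z$ and $\eta$, with the following property. If $\omega\ge\omega_0$, $\log\omega\le S\le\ell$ and $\ell^2S\le\omega^{1-\eta}$, then there are points $x_1,\dots,x_n$ with $n\le CS\omega$ such that
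\begin{equation}\label{eq:sample}
\sup_Z|v|\le\omega^CN(v)\quad\text{for all }v\in\mcl S,\qquad N(v)^2:=\e^{-2S}\|v\|_{L^2(\Sigma)}^2+\sum_j|\mcl C_+v(x_j)|^2 .
\end{equation}
The discs $\D(x_j,2\rho)$ are disjoint and have distance at least $1/C$ from $Z$ and from $\R^2\setminus\Sigma$.
\end{lemma}

Let $\delta(x)=\mathrm{dist}(x,Z)$ and $i_*=\lceil2/\eta\rceil$. Choose $\tau>0$ with $\{\delta\le(2i_*+3)\tau\}\subset\Sigma$, and put
\[
Z_i=\{\delta\le(2i+1)\tau\},\qquad\Sigma_i=\{2i\tau\le\delta\le(2i+1)\tau\},\qquad t_i=\omega^{2+6(i_*-i)} .
\]
Algorithm \ref{alg} fills the layers $\Sigma_i$ from the outside in. During its execution, $N$ denotes the norm formed with the points chosen so far.

\begin{algorithm}[ht]
\caption{Greedy placement of the resonators}\label{alg}
\begin{algorithmic}
\STATE start with no points
\FOR{$i=i_*,\dots,1$}
\WHILE{some $x\in\Sigma_i$ has distance at least $4\rho$ from all chosen points and satisfies $|\mcl C_+v(x)|>3\omega t_iN(v)$ for some $v\in\mcl S$}
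\STATE add $x$ to the chosen points and update $N$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
Take $\omega$ large, and note that $\omega^{-1}\log\omega\le\rho\le\omega^{-1/2}$. Separation allows at most $C\rho^{-2}\le\omega^2$ points, so the algorithm terminates. The assertions about the discs hold by construction. We need three estimates.

First, the mean value formula on discs of radius $1/\omega$ and (\ref{eq:circle}) give
\begin{equation}\label{eq:crude}
|\mcl C_+v|\le\omega^2\|v\|\quad\text{on }\{\delta\le(2i_*+2)\tau\}.
\end{equation}

Second, let $w$ be a solution near $\overline{\D(x,4R)}$ whose angular modes $|k|<k_0$ about $x$ vanish, where $k_0\ge8\omega R$ is an integer. This amounts to fewer than $2k_0$ linear conditions, and it implies
\begin{equation}\label{eq:lowrank}
\sup_{\D(x,R)}|w|\le4\cdot2^{-k_0}\sup_{\D(x,4R)}|w| .
\end{equation}
Indeed, $z(t)=tJ_k'(t)/J_k(t)$ starts at $k$ and satisfies $t\,dz/dt=k^2-t^2-z^2$. Hence $z\ge k/2$ for $t\le k/2$. Each remaining mode therefore shrinks by a factor $2^{-|k|}$ or more between radius $4R$ and any radius below $R$.

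Third, consider a band $\{c\le\delta<c+10\rho\}\subset\Sigma_i$ and a solution $w$ in $\Sigma$. Then
\begin{equation}\label{eq:maxp}
\sup_{Z_{i-1}}|w|\le\omega^4\sup_{\rm band}|w| .
\end{equation}
To see this, let $\chi$ be the indicator of $\{\delta\le c+5\rho\}$, mollified at scale $\rho$. Its derivatives are supported in the band, and $|\nabla\chi|+|\Delta\chi|\le C\omega^2$. Write $\chi w=\Phi*(\Delta+\omega^2)(\chi w)$ and integrate by parts. For $x\in Z_{i-1}$ this gives
\[
w(x)=-\int w(y)\big(2\nabla\chi(y)\cdot\nabla_y\Phi(x-y)+\Phi(x-y)\Delta\chi(y)\big)\,dy .
\]
Here $|x-y|\ge\tau$, so that $|\Phi|+|\nabla\Phi|\le C\omega$, and (\ref{eq:maxp}) follows.

We now prove the following claim by downward induction on $i$. Before stage $i$ (or at the end, if $i=0$), there is a closed subspace $E_i\subset\mcl S$ of codimension $c_i$ such that
\begin{equation}\label{eq:ind}
\sup_{Z_i}|\mcl C_+v|\le t_iN(v)\quad\text{for }v\in E_i,\qquad c_{i_*}\le C\omega,\qquad c_{i-1}\le C\omega^{-\eta}c_i .
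\end{equation}
For $i=i_*$, cover $Z_{i_*}$ by a bounded number of discs of radius $\tau/8$ centred in it. Apply (\ref{eq:lowrank}) to $\mcl C_+v$ with $k_0=\lceil\omega\tau\rceil$, and use (\ref{eq:crude}) and $S\le\omega^{1/2}$.

Assume the claim for $i$, and suppose that stage $i$ adds $n_i$ points. Let $\Gamma$ be the Gram matrix of their functionals $v\mapsto\mcl C_+v(x_j)$, with respect to the norm $N$ at the start of the stage. Adding a point multiplies $\det(I+\Gamma)$ by one plus the squared norm of its functional with respect to the current $N$. Hence
\[
\det(I+\Gamma)\ge(9\omega^2t_i^2)^{n_i}.
\]
Split the Riesz representers into their components in $E_i$ and $E_i^\perp$. This writes $\Gamma$ as a matrix of norm at most $n_it_i^2\le\omega^2t_i^2$ plus a matrix of rank at most $c_i$. Also $1+\|\Gamma\|\le1+\omega^6\e^{2S}\le\e^{9S}$ by (\ref{eq:crude}). Therefore
\[
\det(I+\Gamma)\le\e^{9Sc_i}(2\omega^2t_i^2)^{n_i},
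\]
and comparison of the two bounds gives $n_i\le9Sc_i$.

The layer $\Sigma_i$ contains $\lfloor\tau/(10\rho)\rfloor$ disjoint bands. Each new disc $\D(x_j,4\rho)$ meets at most two of them, and discs from earlier stages meet none. Some band thus meets at most $C\rho n_i$ discs. At points of this band outside the discs, the stopping rule gives $|\mcl C_+v|\le3\omega t_iN(v)$ for all $v\in\mcl S$. Define $E_{i-1}$ by requiring that the modes $|k|<32\ell$ of $\mcl C_+v$ vanish about the centre of each disc that meets the band. For $v\in E_{i-1}$, (\ref{eq:crude}) and (\ref{eq:lowrank}) give $|\mcl C_+v|\le\omega^2N(v)$ on those discs. Now (\ref{eq:maxp}) gives the bound in (\ref{eq:ind}) on $Z_{i-1}$. The codimension satisfies
\[
c_{i-1}\le C\ell\rho\,n_i\le C\frac{\ell^2S}{\omega}\,c_i\le C\omega^{-\eta}c_i .
\]

This proves the claim. It follows that $n\le9S\sum_ic_i\le CS\omega$ and that $c_0\le C\omega^{-1}<1$. Thus $E_0=\mcl S$. Finally, $v=\pm\mcl C_-\mcl C_+v$ and (\ref{eq:circle}) give $\sup_Z|v|\le\omega t_0N(v)$.
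\end{proof}

\subsection{The coating}

\begin{theorem}\label{thm:main}
Let $0<\beta<1/3$. There are $C$ and $\omega_0$, depending only on $\Omega$, $T$, $U$ and $\beta$, such that the following holds. If $\omega\ge\omega_0$, $0<\varepsilon\le1$ and $\log\omega\le\Lambda\le\varepsilon\omega^\beta$, then there is a real function $\mu$ supported in $U\setminus T$, with
\[
\|\mu\|_{L^\infty}\le\varepsilon,\qquad\mathrm{area}(\mathrm{supp}\,\mu)\le C(\Lambda/\varepsilon)^3\,\omega^{-1},
\]
that has the two properties below for every $m\in\mcl M$ and every exterior acquisition.

\emph{(a)} Let $d=Pu^*$, where the states $u^*\in\mcl X^K$ satisfy $(\Delta+\omega^2)u^*=q$ in $\Omega\setminus T$. This includes $u^*=A(m^*)^{-1}q$ for any $m^*\in\mcl M$. Then there are states $u$ with $Pu=d$ and $\|A(m+\mu)u-q\|\le\e^{-\Lambda}\|u^*\|_*$. In particular,
\begin{equation}\label{eq:main}
\phi_\lambda(m+\mu)\le\tfrac12\lambda\,\e^{-2\Lambda}\|u^*\|_*^2\qquad\text{for all }\lambda>0 .
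\end{equation}

\emph{(b)} If $\|A(m)^{-1}\|\le\e^\Lambda$, then
\[
\|PA(m+\mu)^{-1}q-PA(m)^{-1}q\|\le\e^{-\Lambda}\|P\|\,\|q\| .
\]
\end{theorem}
\begin{proof}
Choose a smooth function $\chi$ that vanishes near $T$ and equals $1$ near $\R^2\setminus U$. Let $Z=\mathrm{supp}\,\nabla\chi$, and choose an open set $\Sigma\supset Z$ with $\overline\Sigma\subset U\setminus T$. Put
\[
p=\min(\tfrac14,C_0^{-1/2})\sqrt\varepsilon,\qquad\ell=\lceil M\Lambda p^{-3}\rceil,\qquad S=\ell p^3\ge M\Lambda,
\]
where the constant $M\ge27$ will be fixed below. Then $\ell^2S\le CM^3(\Lambda/\varepsilon)^3\le CM^3\omega^{3\beta}$. For large $\omega$ all four lemmas apply, with $\eta=(1-3\beta)/2$. The exponents in the bounds $\omega^C$ below do not depend on $M$. With the points of Lemma \ref{lem:place}, define
\[
\mu(x)=\sum_j\mu_0(\omega|x-x_j|).
\]
Then $|\mu|\le\varepsilon$, and the support has area at most $\pi n\rho^2\le C\ell^2S/\omega$. It suffices to prove (a) and (b) for one experiment.

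\textbf{Part (a).} The function
\[
f=(\Delta+\omega^2)(\chi u^*)-q=2\nabla\chi\cdot\nabla u^*+u^*\Delta\chi
\]
is supported in $Z$, and $\|f\|\le C\omega\|u^*\|_*$ by Caccioppoli's inequality. By (\ref{eq:sample}), the functional $v\mapsto\int fv$ on $(\mcl S,N)$ has a Riesz representer $v_0$ with $N(v_0)\le\omega^C\|u^*\|_*$. Put $\alpha_j=\overline{\mcl C_+v_0(x_j)}$ and $\xi=\e^{-2S}\overline{v_0}$, extended by zero outside $\Sigma$. Then
\begin{equation}\label{eq:riesz}
\int fv=\sum_j\alpha_j\,\mcl C_+v(x_j)+\int\xi v\quad(v\in\mcl S),\qquad|\alpha_j|\le\omega^C\|u^*\|_*,\qquad\|\xi\|\le\omega^C\e^{-S}\|u^*\|_* .
\end{equation}
Let $(r_j,\theta_j)$ be polar coordinates about $x_j$, and let $\Psi_j=-\frac\ii4H_\ell(\omega r_j)\e^{-\ii\ell\theta_j}$. For $x\notin\overline\Sigma$, the function $v=\Phi(x-\cdot)$ lies in $\mcl S$ and satisfies $\mcl C_+v(x_j)=\Psi_j(x)$. Hence (\ref{eq:riesz}) gives
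\begin{equation}\label{eq:cancel}
\Phi*f=\sum_j\alpha_j\Psi_j+\Phi*\xi\qquad\text{outside }\overline\Sigma .
\end{equation}

The function $w=\chi u^*-\Phi*f+\sum_j\alpha_j\Psi_j$ solves $(\Delta+\omega^2)w=q$ away from the points $x_j$. Near each disc $\D(x_j,a/\omega)$ it has, after rescaling, the form required in Lemma \ref{lem:trans}. On the boundary of that disc, $|w|\le\omega^C\e^S\|u^*\|_*$. For this we use the mean value bound for $u^*$, the bound on $H_\ell(a)$ for $\Psi_j$, and (\ref{eq:bessel}) for the other multipoles. Apply $\mcl V$ in every disc, call the result $\widetilde w$, and set
\[
u=\widetilde w+\Phi*\xi .
\]
By (\ref{eq:cancel}), $u=\chi u^*$ outside $\overline\Sigma$. Together with Lemma \ref{lem:trans}, this shows that $u\in\mcl X$, $Pu=d$ and $u=0$ on $T$. In particular $(m-1)u=0$, so
\[
A(m+\mu)u-q=\sum_jf_j+\xi+\omega^2\mu\,(\Phi*\xi),
\]
where $f_j$ is the rescaled right-hand side of (\ref{eq:trans}). Lemma \ref{lem:small} gives $\|f_j\|\le C\omega\,\e^{-2S}\omega^C\e^{S}\|u^*\|_*$. With (\ref{eq:riesz}), the whole residual is at most $\omega^{C_1}\e^{-S}\|u^*\|_*$, for an exponent $C_1$ independent of $M$. We fix $M\ge C_1+1$, and (a) follows.

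\textbf{Part (b).} Now let $u=A(m+\mu)^{-1}q$ and $u_0=A(m)^{-1}q$. Let $\Omega'$ be $\Omega$ with the closed discs of radius $a/\omega$ about the $x_j$ removed. Take $f\in L^2(\Omega')$, extended by zero, and put $v=A(m)^{-1}f$. Since $\int u_0f=\int vq$, Green's formula gives
\[
\int_{\Omega'}(u-u_0)f=\int_{\Omega'}(u\Delta v-v\Delta u)=-\sum_j\oint_{r_j=a/\omega}(u\,\partial_{r_j}v-v\,\partial_{r_j}u).
\]
We apply Lemma \ref{lem:flux} to each term. Rescaling contributes a factor $\omega^2$, and the annuli are disjoint subsets of $\Omega'$. Taking the supremum over $\|f\|=1$ gives
\[
\|u-u_0\|_{L^2(\Omega')}\le\omega^3\e^{\Lambda-S/3}\|u\|_{L^2(\Omega')} .
\]
The factor on the right is below $\frac12$, so $\|u-u_0\|_{L^2(\Omega')}\le2\omega^3\e^{2\Lambda-S/3}\|q\|$. Let $\zeta$ be a fixed cutoff that vanishes near $T\cup\overline\Sigma$ and equals $1$ near $\R^2\setminus U$. Caccioppoli's inequality gives
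\[
\|\zeta(u-u_0)\|_{\mcl X}\le C\omega^2\|u-u_0\|_{L^2(\Omega')}\le\omega^6\e^{2\Lambda-S/3}\|q\|\le\e^{-\Lambda}\|q\| ,
\]
because $S\ge27\Lambda$. Since $P(u-u_0)=P(\zeta(u-u_0))$, this proves (b).
\end{proof}

\begin{remark}
Two choices of parameters are of interest. With $\Lambda=\omega^b$ and $\varepsilon=\omega^{b-\beta}$, where $0<b<\beta$, the contrast tends to zero and the factor in (\ref{eq:main}) is $\exp(-2\omega^b)$. With $\varepsilon$ fixed and $\Lambda$ a multiple of $\log\omega$, the factor is any desired power of $1/\omega$ and the coating has area $\mcl O(\omega^{-1}\log^3\omega)$.

The reduced objective admits no analogue of (a). For any medium and any two data sets, $\phi(m;d)+\phi(m;d')\ge\frac14\|d-d'\|^2$.
\end{remark}

Monitoring the gradient of the Lagrangian does not expose these false solutions, and $L^2$ damping towards the initial guess does not remove them.

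\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}(a), let $\vartheta^2=\frac12\lambda\e^{-2\Lambda}\|u^*\|_*^2$ with $\vartheta\ge0$, and let $m\in\mcl M$ be arbitrary.

\emph{(i)} There is a real medium $m'$ with $\|m'-m\|_{L^\infty}\le\varepsilon+\vartheta$ at which
\[
\phi_\lambda\le\vartheta^2,\qquad\|\mcl L_m\|_{L^1}\le\vartheta,\qquad\mcl L_u=0,\qquad\|\mcl L_v\|\le\e^{-\Lambda}\|u^*\|_* .
\]

\emph{(ii)} Let $\alpha>0$. If $\widehat m$ minimizes $\phi_\lambda+\frac\alpha2\|\cdot-m\|^2$ over a set that contains $m+\mu$, then
\[
\|\widehat m-m\|^2\le2\vartheta^2/\alpha+C\Lambda^3/(\varepsilon\omega).
\]
\end{corollary}
\begin{proof}
The function $\phi_\lambda$ is smooth and nonnegative on $L^\infty(\Omega)$, and $\phi_\lambda(m+\mu)\le\vartheta^2$. Ekeland's principle \cite{Ekeland} gives a point within distance $\vartheta$ of $m+\mu$ at which the value is at most $\vartheta^2$ and the derivative has norm at most $\vartheta$. That norm is $\|\mcl L_m\|_{L^1}$. The bound on $\mcl L_v$ follows from $\frac\lambda2\|\mcl L_v\|^2\le\phi_\lambda$. For (ii), compare the values at $\widehat m$ and $m+\mu$.
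\end{proof}

Suppose that $\lambda$, $1/\alpha$ and $\|u^*\|_*$ are bounded by powers of $\omega$, and that the admissible set contains a fixed $L^\infty$ ball about $m$. Part (ii) then says that the damped minimizers converge to the guess $m$ as $\omega\to\infty$, whatever the true medium in $\mcl M$.

\section{Limits of the construction}\label{sec:limits}

\subsection{The size of the coating}
The next result shows that the $L^1$ norm $\mcl O(\omega^{-1}\log^3\omega)$ cannot be reduced by more than a factor of order $\log^4\omega$. We regard a data set as an operator on $\mathbb C^K$, and write $s_1\ge s_2\ge\dots$ for singular values.

\begin{theorem}\label{thm:size}
Let $\Omega=(0,1)^2$, let $\omega$ be sufficiently large, and let $\mu$ be any real measurable function with $|\mu|\le1$. Put $k_\mu=C(\omega^{2/3}+\omega^2\log\omega\,\|\mu\|_{L^1})$, with a suitable absolute constant $C$.

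\emph{(i)} If $\|Pu\|\le\|u\|_{L^2(\Omega)}$ for all $u$, and $\lambda\ge\omega^{10}$, then any two data sets satisfy
\[
\phi_\lambda(1+\mu;d)+\phi_\lambda(1+\mu;d')\ge\tfrac18\sum_{j>k_\mu}s_j(d-d')^2 .
\]

\emph{(ii)} Suppose that $T$ contains a disc. If (\ref{eq:main}) holds with $m=1$ and $\Lambda=14\log\omega$, for all exterior acquisitions and all true media in $\mcl M$, then $\|\mu\|_{L^1}\ge c/(\omega\log\omega)$. Here $c>0$ and the threshold for $\omega$ depend only on $T$ and $U$.
\end{theorem}
\begin{proof}
\textbf{Part (i).} We first show that $A(1+\mu)^{-1}$ has at most $k_\mu$ singular values above $\omega^5$. Let $(\sigma_k,e_k)$ be the orthonormal Neumann eigenpairs of $-\Delta$ given by products of cosines, so that $|e_k|\le2$. A disc of radius $R$ about the origin contains $\pi R^2+\mcl O(R^{2/3})$ lattice points, by Sierpi\'nski's theorem \cite{Kraetzel}. Hence at most $C(t+\omega^{2/3})$ eigenvalues satisfy $|\sigma_k-\omega^2|\le t$, for $0\le t\le4\omega^2$. Let
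\[
\mcl R=\sum_{|\sigma_k-\omega^2|>\omega^{2/3}}\frac{e_k\otimes e_k}{\sigma_k-\omega^2},\qquad\mcl K=\omega^2|\mu|^{1/2}\mcl R\,|\mu|^{1/2}\,\mathrm{sgn}\,\mu .
\]
The norm of $\mcl R$ is at most $\omega^{-2/3}$ on $L^2$, and at most $C\omega^{1/3}$ from $(H^1)'$ to $L^2$. The terms of $\mcl K$ with $\sigma_k>5\omega^2$ form an operator of norm at most $\frac14$. By dyadic summation, the other terms have total trace norm at most $C\omega^2\log\omega\,\|\mu\|_{L^1}$. Thus $\|\mcl Kz\|\le\frac12\|z\|$ on a subspace whose codimension is at most four times this number.

Let $w=A(1+\mu)^{-1}f$ and $z=|\mu|^{1/2}w$. Impose that $z$ lies in this subspace and that $w$ is orthogonal to the eigenfunctions omitted from $\mcl R$. These are at most $k_\mu$ linear conditions on $f$. The weak form of the equation gives $w=\omega^2\mcl R\mu w+\mcl Rg$, where $g\in(H^1)'$ is the sum of $-f$ and the boundary term $\ii\omega w|_{\partial\Omega}$. Its imaginary part gives $\omega\|w\|^2_{L^2(\partial\Omega)}\le\|f\|\|w\|$. From $z=\mcl Kz+|\mu|^{1/2}\mcl Rg$ we get $\|z\|\le2\|\mcl Rg\|$. Therefore
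\[
\|w\|\le(2\omega^{4/3}+1)\|\mcl Rg\|\le C\omega^{5/3}\big(\|f\|+(\omega\|f\|\|w\|)^{1/2}\big),
\]
and so $\|w\|\le C\omega^{13/3}\|f\|\le\omega^5\|f\|$, as claimed.

It follows that the spectral projection $\Pi$ of $BB^*$ onto $[0,\lambda]$ has corank at most $k_\mu$. By (\ref{eq:weight}), $\phi_\lambda\ge\frac14\sum_i\|\Pi r_i\|^2$. Adding this for the two data sets gives the lower bound $\frac18\sum_i\|\Pi(d_i-d_i')\|^2$. The Eckart--Young theorem completes the proof.

\textbf{Part (ii).} Let $O\subset T$ be a disc of radius $R$, and use polar coordinates about its centre. Put $w_j=J_j(\omega r)\e^{\ii j\theta}$ for $1\le j\le K=\lfloor\omega R/2\rfloor$. These functions satisfy $|w_j|\le1$ and $|\nabla w_j|\le\omega$, and they are orthogonal on $O$. From (\ref{eq:bessel}) and $|J_j'|\le1$ we get $\int_O|w_j|^2\ge c\omega^{-2}$. Choose a real $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $U$. Let $q_j=A(1)(\zeta w_j)$, so that $\|q_j\|\le C\omega$, and let $P$ be restriction to $\Omega\setminus U$. This is an exterior acquisition.

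Let $d'$ and $d$ be the data of the media $1$ and $1+\omega^{-6}\mathbf 1_O$. Their states are $\zeta w_j$ and $u_j^*$, where
\[
u_j^*-\zeta w_j=-\omega^{-4}A(1)^{-1}(\mathbf 1_Ou_j^*).
\]
By (\ref{eq:melenk}), this difference has norm $\mcl O(\omega^{-5})$. Since $\overline{q_i}=A(1)(\zeta\overline{w_i})$, symmetry gives
\[
\int(d_j-d_j')\,\overline{q_i}=-\omega^{-4}\Big(\int_Ow_j\overline{w_i}+\mcl O(\omega^{-5})\Big).
\]
All singular values of this $K\times K$ matrix are at least $c\omega^{-6}$. Pairing with the $q_i$ is an operator of norm $\mcl O(\omega^{3/2})$, so $s_K(d-d')\ge\omega^{-8}$.

Take $\lambda=\omega^{10}$. If $k_\mu<K$, part (i) bounds the sum of the two objectives below by $\omega^{-16}/8$. But (\ref{eq:main}) bounds it above by $C\omega^{10}\omega^{-28}\omega=C\omega^{-17}$. Hence $k_\mu\ge K$, which gives the result.
\end{proof}

\subsection{A band of frequencies}
The coating is tuned to one frequency. The following estimate shows that no medium with values in $[\frac12,2]$ has the same effect on rich boundary data throughout an octave. It needs no regularity or non-trapping assumption.

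\begin{theorem}\label{thm:band}
Let $P$ be the trace operator into $L^2(\partial\Omega)$, and let $m$ be measurable with $\frac12\le m\le2$. Let $W\ge1$ and $\lambda=\widetilde\lambda/\omega^2$ with $\widetilde\lambda>0$. Suppose that the sources and data depend measurably on $\omega\in[W,2W]$, and that the residual $(r_1,\dots,r_K)$ has operator norm at most $1$ at each frequency. Then
\[
0\le\frac1W\int_W^{2W}\big(\phi(m)-\phi_\lambda(m)\big)\,d\omega\le\frac{CW}{\widetilde\lambda},
\]
where $C$ depends only on $\Omega$.
\end{theorem}
\begin{proof}
By (\ref{eq:weight}), $0\le\phi-\phi_\lambda\le\|B\|_{\rm HS}^2/(2\lambda)$. It therefore suffices to prove $\int_W^{2W}\omega^2\|B\|_{\rm HS}^2\,d\omega\le CW^2$. Let $(\sigma_j,e_j)_{j\ge0}$ be the Neumann eigenpairs of $-\Delta e=\sigma me$, orthonormal with weight $m$. Then $\sigma_j\ge cj$ by min--max and Weyl's law, and $\|B\|_{\rm HS}^2\le2\sum_j\|B(me_j)\|^2$.

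Let $y$ solve $m\partial_t^2y=\Delta y$ with $\partial_ny+\partial_ty=0$ on $\partial\Omega$ and initial data $(0,e_j)$. The energy identity gives $\int_0^\infty\|\partial_ty\|^2_{L^2(\partial\Omega)}\,dt\le\frac12$. For $\mathrm{Im}\,\omega>0$, the transform $\int_0^\infty\e^{\ii\omega t}y\,dt$ equals $-A(m)^{-1}(me_j)$. Plancherel's theorem and Fatou's lemma give $\int_W^{2W}\omega^2\|B(me_j)\|^2\,d\omega\le\pi$. The $\mcl O(W^2)$ modes with $\sigma_j\le8W^2$ thus contribute $\mcl O(W^2)$.

For $\sigma_j>8W^2$, put $u=A(m)^{-1}(me_j)$ and $w=e_j/(\omega^2-\sigma_j)$. The difference $u-w$ solves the homogeneous equation and has normal derivative $\ii\omega u$. Green's formula gives $\mathrm{Re}\oint_{\partial\Omega}(\overline u-\overline w)u=0$, so $\|Pu\|\le\|w\|_{L^2(\partial\Omega)}$. The trace inequality then gives $\|B(me_j)\|^2\le C\sigma_j^{-3/2}$. These terms sum to $\mcl O(1/W)$, so they also contribute $\mcl O(W^2)$ to the integral.
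\end{proof}

A residual with of order $W$ singular values of order one has $\phi\ge cW$. For such residuals the averaged relative error is $\mcl O(1/\widetilde\lambda)$, uniformly in the medium.

\section{Case studies}\label{sec:cases}
Both examples are analytical consequences of Theorem \ref{thm:main}.

\subsection{Almost complete measurements}
The method of \cite{vLH} is motivated by the fact that a complete measurement of the state makes the inverse problem linear. Let $\Omega$ be convex and let $P$ be restriction to $\Omega\setminus U$. The unobserved set $U$ may be an arbitrarily small fixed disc. Start from $m^0=1$. By (\ref{eq:melenk}), the rule (\ref{eq:rule}) gives $\lambda\le C\widetilde\lambda/\omega^2$. For any true medium in $\mcl M$ and any number of sources, Theorem \ref{thm:main} gives
\[
\phi_\lambda(1+\mu)\le C\widetilde\lambda\,\omega^{-2}\e^{-2\Lambda}\|u^*\|_*^2,\qquad
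\big|\sqrt{\phi(1+\mu)}-\sqrt{\phi(1)}\big|\le\e^{-\Lambda}\|q\| .
\]
Thus observing the state on all but a small fixed part of the domain does not prevent the collapse at high frequency.

\subsection{A ring array with arbitrary data}
Let $\Omega$ be the unit disc, let $T$ be the concentric closed disc of radius $R<1$, and let $U$ be a slightly larger disc. Place $L\le\omega R$ equally spaced point receivers on $\partial\Omega$. In this geometry the data need not come from any medium.

Take one source, put $u_0=A(1)^{-1}q$, and let $d\in\mathbb C^L$ be arbitrary. Interpolate $d-Pu_0$ by $\sum_kc_k\e^{\ii k\theta}$, using $L$ consecutive integers with $|k|\le L/2$. Then $\sum_k|c_k|^2=\|d-Pu_0\|^2/L$. Let $y_k(r)\e^{\ii k\theta}$ solve the Helmholtz equation for $r>0$, with $y_k=1$ and $\partial_ry_k=\ii\omega$ at $r=1$. The quantity
\[
|r\partial_ry_k|^2+(\omega^2r^2-k^2)|y_k|^2
\]
increases with $r$, so $|y_k|^2\le3/R^2$ for $R\le r\le1$. Let $u^*$ be $u_0+\sum_kc_ky_k\e^{\ii k\theta}$, cut off smoothly inside $T$. Then $Pu^*=d$, and Theorem \ref{thm:main}(a) applies. Summing over the sources gives
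\[
\phi_\lambda(m+\mu)\le C\lambda\,\e^{-2\Lambda}\big(\|u_0\|^2+\|d-Pu_0\|^2\big)
\]
for all $m\in\mcl M$ and all $d\in\mathbb C^{L\times K}$. The same coating therefore fits noisy data, and pure noise, to the same relative accuracy as exact data.

\section{Discussion}\label{sec:disc}
Our results are consistent with the estimates of \cite{vLH}, whose constants depend on the medium. They show that these constants cannot be controlled by bound constraints, by closeness to the initial iterate, or by the predicted data.

The states in Theorem \ref{thm:main}(a) match the data exactly and have a small $L^2$ residual. The conclusion therefore survives any change of data misfit that vanishes at $Pu=d$. It also survives replacing the penalty by an $L^1$ norm, an $H^{-1}$ norm or a boundedly weighted norm of the residual, squared or not.

There are several things that we do not prove. The coating is finely tuned, and we do not claim that descent from a smooth initial guess will find it. We do not treat discretization, or penalties on $\nabla m$ such as the one used in the experiments of \cite{vLH}. The coating is also excluded if the inversion never updates the medium outside $T$. Finally, the smallest possible contrast remains open. For accuracy $\Lambda=14\log\omega$ on the square, Theorems \ref{thm:main} and \ref{thm:size} place it between $c/(\omega\log\omega)$ and $\omega^{-1/3+o(1)}$. We also do not know whether one weak coating can serve several prescribed frequencies.

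\section{Conclusions}\label{sec:concl}
For the planar Helmholtz equation at one high frequency, with a homogeneous exterior and exterior acquisition, a single weak coating makes the penalty objective nearly vanish for all trial media and all true media. When the trial medium is not strongly resonant, the coating has almost no effect on the predicted data. Hence no weight that is polynomial in the frequency makes the penalty objective a uniform approximation of the reduced objective on a fixed $L^\infty$ neighbourhood of a homogeneous guess.

On the square, the $L^1$ size at which such coatings appear is $1/\omega$, up to logarithms. For boundary data and media between fixed bounds, a uniform $\mcl O(\lambda^{-1})$ estimate does hold after averaging over an octave of frequencies.

\end{document}
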